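\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\Id}{\mathbf I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\maxi}{maximize}

\title{\emph{Exact} Thresholding and Constant-Factor Approximation for
\emph{Best-Subset} Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximum likelihood for graphical models with a penalty or a bound
on the \emph{number} of edges, the combinatorial problem that the graphical
lasso relaxes. For Gaussian and Ising models without frustrated cycles, we show
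that thresholding pairwise statistics gives \emph{exactly} the connected
components of every global optimum, barring ties. This holds for arbitrary data
and for every separable penalty, convex or not. The Gaussian $k$-edge problem
is still APX-hard, but a new determinant inequality makes it approximable.
After $k$ steps, forward selection attains $0.33$ of the log-likelihood gain of
the best attractive model with $k$ edges, and after $4k/\epsilon$ steps it
attains $1-\epsilon$ of it. For the whole walk-summable class we obtain the
factor $0.11$. These bounds carry the Chow--Liu guarantee from trees to graphs
with cycles, with no dependence on degree, treewidth or condition number. Some
restriction on the model is necessary: for general Gaussian models it is
NP-hard to find the components, and NP-hard to approximate the optimum within
any factor.
\end{abstract}

\section{Introduction}\label{sec:intro}
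Let $S$ be the $p\times p$ sample correlation matrix of $n$ observations. We
assume only that $|S_{ij}|<1$ for $i\ne j$. In particular $S$ may be singular,
and the data need not come from any model. For a precision matrix
$\Theta\succ0$, the \emph{gain}
\[
L(\Theta)=\log\det\Theta-\tr(S\Theta)+p
\]
is $2/n$ times the Gaussian log-likelihood ratio against independence. Given a
class $\cC$ of precision matrices, a sparse graph is selected by solving
\begin{equation}\label{eq:pen}
\maxi_{\Theta\in\cC}\;\; L(\Theta)-\sum_{i<j}P_{ij}(|\Theta_{ij}|),
\end{equation}
where $P_{ij}\ge0$ and $P_{ij}(0)=0$, or by solving
\begin{equation}\label{eq:card}
\OPT_k(\cC)=\sup\{L(\Theta):\ \Theta\in\cC\text{ has at most $k$ edges}\}.
\end{equation}
By \emph{best-subset selection} we mean (\ref{eq:card}), or (\ref{eq:pen}) with
the $\ell_0$ penalty $P_{ij}(t)=\lambda1\{t\neq0\}$. AIC and BIC are of this
form.

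The graphical lasso replaces the edge count by a convex penalty.
\citet{MH12} and \citet{WFS11} found that the connected components of its
solution can be read off by thresholding $S$. Their proofs verify the KKT
conditions, which do not certify global optima of non-convex problems. Yet
best-subset selection has more to gain from such a rule, because the cost of an
exact search is exponential in the size of a component. It also needs a method
for the components that remain large. Over forests, both needs are met by the
greedy algorithm of \citet{CL68}.

This paper shows how far these two facts about forests extend to graphs with
cycles. Exact thresholding holds, for all penalties at once, precisely when the
model has no frustrated cycle. Greedy selection stays within a constant factor
of the optimum throughout the larger class of walk-summable models.

\subsection{Notations and preliminaries}
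We write $e=\{i,j\}$ for a pair of distinct indices, $Z_e$ for the entry
$Z_{ij}$ of a symmetric matrix, and $\Id$ for the identity. The edges of
$\Theta$ are the pairs with $\Theta_e\ne0$. The \emph{blocks} of a graph are
its maximal 2-connected subgraphs and its bridges. We put
\[
g(r)=-\log(1-r^2),
\]
which is twice the mutual information of a Gaussian pair with correlation $r$.

Four classes $\cA\subset\cB\subset\cW\subset\cU$ of positive definite matrices
will appear.
\begin{itemize}
\item $\cA$, \emph{attractive} (totally positive): $\Theta_e\le0$ for all $e$.
The inverse of such a matrix is entrywise nonnegative.
\item $\cB$, \emph{balanced}: attractive after changing the signs of some
variables. Equivalently, no cycle is \emph{frustrated}, that is, has an odd
number of edges with $\Theta_e>0$. Every forest model is balanced.
\item $\cW$, \emph{walk-summable} \citep{MJW06}: the matrix $\Theta^c$ with the
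same diagonal and off-diagonal entries $-|\Theta_e|$ is positive definite. This
class includes all strictly diagonally dominant models.
\item $\cU$: unrestricted.
\end{itemize}

Section~\ref{sec:method} gives the thresholding rule and discusses earlier
work. Section~\ref{sec:complexity} gives the approximation guarantees and the
hardness results. Section~\ref{sec:examples} has examples and
Section~\ref{sec:con} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Methodology: \emph{Exact} Thresholding for Arbitrary Penalties}
\label{sec:method}
Let $\cC$ be $\cA$ or $\cB$. Put $s_e=S_e$ in the first case and $s_e=|S_e|$ in
the second. Consider (\ref{eq:pen}) for the two variables in $e$ alone. With
$|\Theta_e|=t$ and the remaining choices optimized, its objective is
\begin{equation}\label{eq:two}
h_e(t)=2s_et-c(t)-P_e(t),\qquad c(t)=\max_{|r|<1}\{2rt-g(r)\}.
\end{equation}
Define a score and a threshold by
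\[
\delta_e=\sup_{t\ge0}h_e(t),\qquad
\tau_e=\inf_{t>0}\frac{c(t)+P_e(t)}{2t}.
\]
The \emph{thresholded graph} $G$ consists of the pairs with $s_e>\tau_e$, or
equivalently $\delta_e>0$. For the $\ell_0$ penalty,
$\tau_e=\sqrt{1-e^{-\lambda}}$.

These two-variable problems determine the vertex-partition of the solution to
the $p$-variable problem. This has several consequences.
\begin{enumerate}
\item The components of a \emph{global} optimum of a non-convex problem are
found in $O(p^2)$ operations, once the thresholds are known.
\item The AIC- or BIC-optimal balanced model has the same components as the
AIC- or BIC-optimal forest of \citet{EAL10}.
\item The problem separates over the blocks of $G$, which can be much smaller
than its components. An exhaustive search visits $\sum_B2^{|B|}$ graphs, where
$|B|$ is the number of edges in block $B$, in place of $2^{p(p-1)/2}$.
\item A block that is still too large can be cut further, at a loss that is
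bounded before any model is fitted.
\end{enumerate}

\begin{thm}\label{thm:main}
Consider (\ref{eq:pen}) with $\cC\in\{\cA,\cB\}$ and arbitrary penalties $P_e$.
\begin{enumerate}
\item[(a)] Let $\widehat\Theta$ be any global maximizer. Each of its edges has
$s_e\ge\tau_e$, and each edge of $G$ has both ends in one component of
$\widehat\Theta$. Hence, unless some $s_e$ equals $\tau_e$, the graph of
$\widehat\Theta$ is a subgraph of $G$ with \emph{exactly} the same
vertex-partition.
\item[(b)] Forcing $\Theta_e=0$ on a set $C$ of pairs lowers the optimal value
by at most $\sum_{e\in C}\delta_e$.
\item[(c)] If $\widehat\Theta_B$ solves (\ref{eq:pen}) on the variables of
block $B$ of $G$, then $\Id+\sum_B(\widehat\Theta_B-\Id_B)$ solves the full
problem. Here each summand is padded with zeros.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{pf:main}. \end{proof}

\begin{rem}
A maximizer exists whenever the $P_e$ are lower semicontinuous, even if $n<p$.
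Within a component it may omit many edges of $G$. Balance cannot be weakened:
any frustrated cycle in the permitted sign pattern gives a counterexample to
(a). Section~\ref{sec:examples} shows both effects.
\end{rem}

Best-subset solutions jump as the tuning parameter varies. Their components
nevertheless stay on the single-linkage dendrogram of $s$.

\begin{thm}\label{thm:path}
Let $\cC\in\{\cA,\cB\}$.
\begin{enumerate}
\item[(a)] For the $\ell_0$ penalty and $\lambda>\lambda'>0$, the
vertex-partition of any solution at $\lambda$ refines that of any solution at
$\lambda'$.
\item[(b)] Suppose the $s_e$ are distinct. Let $\widehat\Theta$ be a
non-diagonal solution of (\ref{eq:card}), and let $\tau$ be the least $s_e$
among its edges. Then its vertex-partition is that of the graph
$\{e:s_e\ge\tau\}$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{pf:path}. \end{proof}

The rule also applies to the exact likelihood of binary data. Take observations
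in $\{-1,1\}^p$ with no constant variable, and the Ising model proportional to
$\exp(\sum_ib_ix_i+\sum_e\theta_ex_ix_j)$. Let $L$ be $2/n$ times the
log-likelihood ratio against the fitted independence model. We penalize by
$\sum_eP_e(|\theta_e|)$ and leave the fields $b_i$ free. The model is
attractive if $\theta\ge0$, and balanced if this holds after sign changes.

\begin{thm}\label{thm:ising}
For attractive or balanced Ising models, let $\delta_e$ be the optimal value of
the two-variable problem on $e$, and let $G=\{e:\delta_e>0\}$. Suppose that no
two-variable problem with $\delta_e=0$ has a maximizer with $\theta_e\neq0$.
Then the graph of every global maximizer is a subgraph of $G$ with the same
vertex-partition, and the optimal value is the sum of the optimal values on the
blocks of $G$.
\end{thm}
\begin{proof} See Appendix~\ref{pf:ising}. \end{proof}

For balanced Ising models with the $\ell_0$ penalty, $G$ keeps the pairs whose
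empirical mutual information exceeds $\lambda/2$.

\subsection{Related Work}
\citet{TWS15} identified the rule of \citet{MH12} and \citet{WFS11} with single
linkage, and \citet{Vu18} extended it to a broad family of convex estimators.
Attractive Gaussian likelihoods were studied by \citet{SH15} and \citet{LUZ19}.
For $\cA$ with a weighted $\ell_1$ penalty, Theorem~\ref{thm:main}(a) is due to
\citet[Theorems 1 and 2]{PEO18}, and \citet{WYP23} split that convex problem at
bridges. Exact solvers for best-subset problems use mixed-integer programming
\citep{BLP20,BCM23}. We know of no earlier rule giving the components of
non-convex optima exactly, beyond forests.

Forward selection goes back to \citet{Dem72}; see \citet{BGS26} for a recent
study. Its known guarantees depend on restricted condition numbers
\citep{JJR12,EKDN18}. \citet{KKMM20} avoid condition numbers for attractive and
walk-summable models, but they recover the graph from samples of a true sparse
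model. For arbitrary data, \citet{KS01} approximate the likelihood gain over
graphs of bounded treewidth, with a factor that deteriorates with the width.
\citet{PEO18} pose (\ref{eq:card}) for $\cA$, and bound the error of a two-step
method in terms of the correlations it discards. To our knowledge,
Theorem~\ref{thm:greedy} below is the first guarantee for (\ref{eq:card}) on
graphs with cycles whose factor is an absolute constant.

Three elementary ingredients of our proofs appear, for equal edge correlations,
in \citet[Theorems 7.2, 5.1 and 5.4]{CS18}. They are the Schur complement bound
(\ref{eq:schur}), the bound $g(s_e)$ on the loss from deleting an edge, and the
gain (\ref{eq:step}) from adding one. The last uses the two-variable update of
\citet{SK86}. The upper bound in (\ref{eq:sandwich}) is a form of the main
inequality of \citet{CS18}, and is a Gaussian counterpart of the Bethe bound of
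\citet{Ruo12}. The new ingredients are the lower bound in (\ref{eq:sandwich}),
its consequence (\ref{eq:sqrt}), and Lemma~\ref{lem:third}.

\section{Computational Complexity}\label{sec:complexity}
Thresholding does not split the problem when $G$ is one large block. We now
give an algorithm for (\ref{eq:card}) that works on every input.

Take $s_e=S_e$ or $s_e=|S_e|$. For a set $E$ of pairs, let $f(E)$ be the
maximum of $L$ over attractive matrices with edges in $E$, computed with $s_e$
in place of $S_e$. This is a convex problem. Its solution exists even if the
matrix $(|S_{ij}|)$ is indefinite, and the inverse $W$ of the solution is a
correlation matrix.

\medskip\noindent\textbf{Forward selection.} Start with $E_0=\emptyset$ and
$W=\Id$. Form $E_{m+1}$ by adding to $E_m$ the pair with the largest residual
on Fisher's scale,
\[
z_e=(\artanh s_e-\artanh W_e)_+,
\]
and refit. If all residuals vanish, keep the current fit.
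\medskip

When $s_e=|S_e|$, we finish by giving each nonzero $\Theta_e$ the sign of
$-S_e$. Let $\Theta_m$ be the output after $m$ steps. It has at most $m$ edges.

\begin{thm}\label{thm:greedy}
The following hold for every $S$ and all $k,m\ge1$.
\begin{enumerate}
\item[(a)] With $s_e=S_e$, the output is attractive and
\[
L(\Theta_k)\ge0.33\,\OPT_k(\cA),\qquad
L(\Theta_m)\ge\frac{m}{m+4k}\,\OPT_k(\cA).
\]
\item[(b)] With $s_e=|S_e|$, the output is walk-summable, both bounds in (a)
hold with $\OPT_k(\cB)$, and
\[
L(\Theta_k)\ge0.11\,\OPT_k(\cW).
\]
\item[(c)] Consider attractive Ising models with zero fields, with the gain
measured against the uniform distribution. Let $s_e\in(-1,1)$ and $W_e$ be the
empirical and fitted means of $x_ix_j$, and use $\arcsin$ in place of
$\artanh$. Then (a) holds with the factors $0.21$ and $m/(m+8k)$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{pf:greedy}. \end{proof}

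The Gaussian proof rests on a determinant inequality. Let $W$ be a correlation
matrix whose inverse $\Theta$ is attractive, with edge set $E$. Then
\begin{equation}\label{eq:sandwich}
\sum_{e\in E}\pi_e\,g(W_e)\;\le\;-\log\det W\;\le\;\sum_{e\in E}g(W_e),
\qquad \pi_e=\frac{|\Theta_e|(1-W_e^2)}{W_e}\in(0,1].
\end{equation}
The weight $\pi_e$ is the share of the marginal coupling of the pair $e$ that
is carried by the edge itself. The lower bound leads to a substitute for
submodularity: for all sets of pairs $E$ and $E^*$,
\begin{equation}\label{eq:sqrt}
\sqrt{f(E^*)}\;\le\;\sqrt{f(E)}+
\Big(\sum_{e\in E^*}\big[f(E\cup\{e\})-f(E)\big]\Big)^{1/2}.
\end{equation}

\begin{rem}\label{rem:time}
A Gaussian step costs one convex fit and a scan of the residuals. The theorem
also holds for classical forward selection, which maximizes $f(E\cup\{e\})$
over $e$. For that version, the factors $0.33$ and $0.11$ only require fits
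with additive accuracy $10^{-4}f(E_1)/k$. They are therefore attained in
polynomial time.
\end{rem}

The next theorem shows that a constant factor is the best kind of guarantee one
can expect, and that neither main result extends to $\cU$.

\begin{thm}\label{thm:hard}
\begin{enumerate}
\item[(a)] For some $\epsilon_0>0$, it is NP-hard to approximate $\OPT_k(\cA)$,
or $\OPT_k(\cB)$, within a factor $1-\epsilon_0$.
\item[(b)] For $\cC\in\{\cW,\cU\}$ and the $\ell_0$ penalty, it is NP-hard to
decide whether a given vertex has a neighbor in the solutions of
(\ref{eq:pen}).
\item[(c)] Given the data and $k$, it is NP-hard to decide whether
$\OPT_k(\cU)=\infty$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{pf:hard}. \end{proof}

\section{Examples}\label{sec:examples}
\subsection{Thresholds for common penalties}
For the lasso penalty $2\lambda t$ we get $\tau=\lambda$, the threshold of
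\citet{MH12}. For BIC, $\lambda=(\log n)/n$ and $\tau=\sqrt{1-n^{-1/n}}$. For
the capped penalty $\min(2\lambda_1t,\lambda_0)$ we get
$\tau=\min(\lambda_1,\sqrt{1-e^{-\lambda_0}})$.

\subsection{A frustrated cycle}
Let $A$ be the signed adjacency matrix of a $q$-cycle whose signs multiply to
$-1$. For $0<\rho<1/2$, take
\[
S=\Id+\rho A,\qquad \Theta=\frac{(1+\rho^2)\Id-\rho A}{1-\rho^2}.
\]
Then $\tr(S\Theta)=q$. The eigenvalues of $A$ are $\omega+\bar\omega$ with
$\omega^q=-1$, so
\[
L(\Theta)=q\,g(\rho)+2\log(1+\rho^q).
\]
For $\lambda$ slightly above $g(\rho)$, the thresholded graph for the $\ell_0$
penalty is empty. Yet $\Theta$ beats every diagonal matrix. Thus the models
with a prescribed sign pattern, zeros allowed, obey exact thresholding only if
the pattern is balanced.

\subsection{Inside a component}
Let all correlations equal $\rho$, with $\rho p^4$ small, and take the $\ell_0$
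penalty with $\lambda=\rho^2-\rho^3$. Then $G$ is complete. By
(\ref{eq:expand}) below, the value of an edge set $E$ over $\cA$ is
\[
\rho^3\big(|E|-2\,\#\{\text{triangles of }E\}\big)+O(\rho^4p^4).
\]
Deleting an edge of a triangle improves this. By Mantel's theorem, each optimal
graph is therefore complete bipartite with parts as equal as possible. It is
connected, as Theorem~\ref{thm:main} requires, but omits about half the edges
of $G$.

\section{Conclusions}\label{sec:con}
For models without frustration, exact thresholding does not depend on
convexity. It holds for best-subset selection itself, because an edge is never
worth more in the full model than it is worth alone. A complementary lower
bound gives forward selection a constant-factor guarantee on arbitrary data,
for all walk-summable models. We do not claim that the factors $0.33$, $0.21$
and $0.11$ are optimal. The approximability of Ising models with external
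fields also remains open.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
We first optimize out the diagonal. For a vector $\theta$ indexed by pairs, let
\[
\Phi(\theta)=\min\{\tr\Theta-\log\det\Theta-p:\
\Theta\succ0,\ \Theta_e=-\theta_e\text{ for all }e\}.
\]
The objective is strictly convex. It tends to infinity at the boundary of the
cone and, by Hadamard's inequality, for large diagonals. So there is a unique
minimizer $\Theta(\theta)$, characterized by the condition that
$W(\theta)=\Theta(\theta)^{-1}$ has unit diagonal. It is smooth in $\theta$ by
the implicit function theorem. The function $\Phi$ is strictly convex and
invariant under sign changes of the variables, and
\[
\Phi(0)=0,\qquad \partial\Phi/\partial\theta_e=2W_e(\theta).
\]
For $p=2$ we have $\Phi=c$, since both vanish at $0$ and have derivative $2r$
at $t=r/(1-r^2)$. By conjugacy, $\max_t\{2st-c(t)\}=g(s)$. Problem
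(\ref{eq:pen}) now asks to maximize
\[
Q(\theta)=2\sum_eS_e\theta_e-\Phi(\theta)-\sum_eP_e(|\theta_e|)
\]
over nonnegative, or balanced, $\theta$.

Let $\Theta$ be attractive, let $e=\{i,j\}$, and let $K$ be the set of other
indices. The Schur complement of $\Theta$ onto $e$ is the inverse of the
$2\times2$ submatrix of $\Theta^{-1}$ on $e$. Its off-diagonal entry is
$-\bar\theta_e$, where
\begin{equation}\label{eq:schur}
\bar\theta_e=\theta_e+\Theta_{iK}\Theta_{KK}^{-1}\Theta_{Kj}\;\ge\;\theta_e.
\end{equation}
The inequality holds because $\Theta_{KK}^{-1}\ge0$ and
$\Theta_{iK},\Theta_{Kj}\le0$ entrywise. If $W=\Theta^{-1}$ has unit diagonal,
then $\bar\theta_e=W_e/(1-W_e^2)$.

Write $\theta^{-e}$ for $\theta$ with coordinate $e$ set to zero.

\begin{lem}\label{lem:phi}
\begin{enumerate}
\item[(i)] Let $\theta'$ and $\theta''$ be supported within vertex sets $V'$
and $V''$ that share at most one vertex. Then
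$\Phi(\theta'+\theta'')=\Phi(\theta')+\Phi(\theta'')$, and
$\Theta(\cdot)-\Id$ is additive in the same way.
\item[(ii)] If the ends of $e$ are not connected in $\theta^{-e}$, then
$\Phi(\theta)=\Phi(\theta^{-e})+c(\theta_e)$.
\item[(iii)] If $\theta$ is balanced, then
$\Phi(\theta)\ge\Phi(\theta^{-e})+c(\theta_e)$ for every $e$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For disjoint sets, take a direct sum. This also disposes of isolated
vertices. Suppose $V'\cap V''=\{v\}$, and let $\Theta',\Theta''$ be the
minimizers on $V',V''$. Let $\Theta$ be their zero-padded sum, with $1$
subtracted at position $(v,v)$. The Schur complement of $\Theta''$ onto $v$
equals $1$. Hence the Schur complement of $\Theta$ onto $V'$ is $\Theta'$, and
symmetrically for $V''$. It follows that $\Theta\succ0$, that $\Theta^{-1}$ has
unit diagonal, and that $\det\Theta=\det\Theta'\det\Theta''$. This proves (i).

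(ii) Apply (i) at each end of $e$.

(iii) After sign changes, $\theta\ge0$. Raise coordinate $e$ from $0$ to
$\theta_e$. When its value is $t$, (\ref{eq:schur}) gives
$W_e/(1-W_e^2)\ge t$, that is, $2W_e\ge c'(t)$. Integrate over $t$.
\end{proof}

By (iii), $\Phi(\theta)\ge\sum_ec(\theta_e)$ on the closed set of balanced
$\theta$. Since $c(t)/|t|\to2$ and $|S_e|<1$, the function $Q$ tends to
$-\infty$ at infinity on this set. So lower semicontinuous penalties admit
maximizers.

Lemma~\ref{lem:phi} provides two moves, and both stay in the class.
\begin{description}
\item[Deletion.] For any $e$, $Q(\theta^{-e})\ge Q(\theta)-h_e(|\theta_e|)$.
\item[Insertion.] Let $e$ join two components of $\theta$, and let $t>0$. Set
$\theta_e=t$ in the attractive case, and $\theta_e=\pm t$ with the sign of
$S_e$ in the balanced case. This creates no cycle and changes $Q$ by exactly
$h_e(t)$.
\end{description}
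If $s_e<\tau_e$, then $h_e(t)<0$ for all $t>0$, so deleting $e$ strictly
improves any $\theta$ that uses it. If $s_e>\tau_e$, then $h_e(t)>0$ for some
$t$, so inserting $e$ strictly improves any $\theta$ that separates its ends.
This proves (a). Deleting the pairs in $C$ one at a time proves (b).

By (b), nothing is lost by forbidding every pair that does not lie within the
vertex set of a block of $G$. After this restriction, Lemma~\ref{lem:phi}(i)
makes $Q$ a sum over blocks. Every cycle lies within the vertex set of one
block, so the constraint of balance separates too. This proves (c). \qed

\subsection{Proof of Theorem \ref{thm:path}}\label{pf:path}
(a) An edge of a solution at $\lambda$ has
$s_e\ge\sqrt{1-e^{-\lambda}}>\sqrt{1-e^{-\lambda'}}$. By
Theorem~\ref{thm:main}(a), its ends are connected in every solution at
$\lambda'$.

(b) Use the two moves with zero penalty. Deleting an edge with $s_e\le0$
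strictly increases the gain, so $\tau>0$. Suppose that a pair $e'$ with
$s_{e'}>\tau$ joins two components. Delete the edge with $s_e=\tau$, which
loses at most $g(\tau)$. Then insert $e'$, which can gain $g(s_{e'})>g(\tau)$.
The number of edges is unchanged, so this contradicts optimality. \qed

\subsection{Proof of Theorem \ref{thm:ising}}\label{pf:ising}
For each $\theta$, the likelihood is maximized by the unique fields that match
the empirical means, and these fields are smooth in $\theta$. Let $C_e$ be the
sample covariance of the pair $e$, and write the resulting gain as
$2\sum_eC_e\theta_e-\Phi(\theta)$. Then $\Phi(0)=0$ and
$\partial\Phi/\partial\theta_e=2\,\mathrm{Cov}_\theta(x_i,x_j)$. Let $c_e$ be
the corresponding function for the two variables in $e$. It suffices to prove
the statements about $\Phi$ in Lemma~\ref{lem:phi} with $c_e$ in place of $c$.
Deletion and insertion then apply as before, with the two-variable objective
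evaluated at the signed value of $\theta_e$.

For (i), multiply the fitted laws on $V'$ and $V''$, and divide by the law of
the shared variable if there is one. The result is an Ising model with
couplings $\theta'+\theta''$, and its marginals on $V'$ and $V''$ are the two
given laws. It is therefore the fitted model. So the gradient of $\Phi$ splits,
and hence so does $\Phi$. Part (ii) follows from (i).

For (iii), change signs in both the data and the model so that $\theta\ge0$.
The law of $(x_i,x_j)$ is proportional to $e^{\theta_ex_ix_j}q(x_i,x_j)$, where
$q$ is the pair marginal of the model with couplings $\theta^{-e}$ and the same
fields. By the FKG inequality \citep{FKG71}, two spins of an attractive model
have nonnegative covariance for any fields. So $q$ has odds ratio at least $1$,
and the pair has odds ratio at least $e^{4\theta_e}$, its value in the
two-variable model. With the means fixed, the covariance increases with the
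odds ratio. Thus $\partial\Phi/\partial\theta_e\ge c_e'(\theta_e)$, and
integration gives (iii). \qed

\subsection{Proof of Theorem \ref{thm:greedy}}\label{pf:greedy}
For a vector $s$ with entries in $(-1,1)$, define
\begin{equation}\label{eq:F}
F(s)=\max_{\theta\ge0}\Big\{2\sum_es_e\theta_e-\Phi(\theta)\Big\}.
\end{equation}
Since $\Phi(\theta)\ge\sum_ec(\theta_e)$, the maximizer exists and is bounded
locally uniformly in $s$. It is unique by strict convexity. So $F$ is convex,
nondecreasing and continuously differentiable, with
$\partial F/\partial s_e=2\theta_e$. At the maximizer, the optimality
conditions give
\begin{equation}\label{eq:kkt}
W_e\ge s_e,\qquad W_e=s_e\ \text{ if }\theta_e>0,\qquad F(s)=-\log\det W.
\end{equation}
By (\ref{eq:schur}), $\theta_e>0$ forces $W_e>0$. So $\theta_e=0$ whenever
$s_e\le0$. Hence $f(E)=F(s1_E)$, and we may replace $s$ by its positive part.
Also, any $\theta\ge0$ is the maximizer for the target $s=W(\theta)$, so
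$F(W(\theta))=-\log\det W(\theta)$.

\begin{lem}\label{lem:sandwich}
The inequalities (\ref{eq:sandwich}) hold.
\end{lem}
\begin{proof}
We have $\pi_e=\theta_e/\bar\theta_e\in(0,1]$ by (\ref{eq:schur}). The upper
bound follows from
\[
-\log\det W=2\sum_eW_e\theta_e-\Phi(\theta)
\le\sum_{e\in E}\{2W_e\theta_e-c(\theta_e)\}\le\sum_{e\in E}g(W_e).
\]
For the lower bound, let $W(t)$ be the correlation matrix of
$(\Theta+t\Id)^{-1}$, for $t\ge0$. Its inverse is a diagonal rescaling of
$\Theta+t\Id$, so it is attractive with edge set $E$. The ratio
$\theta_e/\bar\theta_e$ is invariant under rescaling. Hence the weights of
$W(t)$ are $\pi_e(t)=\theta_e/\bar\theta_e(t)$, where
\[
\bar\theta_e(t)=\theta_e+\Theta_{iK}(\Theta_{KK}+t\Id)^{-1}\Theta_{Kj}.
\]
The matrix $(\Theta_{KK}+t\Id)^{-1}$ is entrywise nonnegative. Its derivative
is minus its square, so its entries are nonincreasing. Therefore
$\bar\theta_e(t)$ is nonincreasing, and $\pi_e(t)\ge\pi_e$. For the same
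reason, the diagonal entries $d_i(t),d_j(t)$ of the Schur complement of
$\Theta+t\Id$ onto $e$ are increasing. So
$W_e(t)=\bar\theta_e(t)/\sqrt{d_i(t)d_j(t)}$ is nonincreasing.

The diagonal of $W(t)$ is constant and $g'(w)=2w/(1-w^2)$. Thus
\[
\frac{d}{dt}\log\det W(t)=2\sum_{e\in E}\big(W(t)^{-1}\big)_e\,W_e'(t)
=\sum_{e\in E}\pi_e(t)\Big(-\frac{d}{dt}g(W_e(t))\Big).
\]
Each bracket is nonnegative, so replacing $\pi_e(t)$ by $\pi_e$ gives a lower
bound. Integrate over $[0,\infty)$ and use $W(t)\to\Id$.
\end{proof}

We now change coordinates. For $s\ge0$, put $u_e=g(s_e)$ and $\Psi(u)=F(s)$.

\begin{lem}\label{lem:psi}
Let $u,v,w$ be nonnegative vectors.
\begin{enumerate}
\item[(i)] $\Psi(u)\le\Psi(v)+\sum_e(u_e-v_e)_+$.
\item[(ii)] $\Psi(tu)\ge t\Psi(u)$ for $0<t\le1$.
\item[(iii)] If $\sqrt{u_e}\le\sqrt{v_e}+\sqrt{w_e}$ for all $e$, then
$\sqrt{\Psi(u)}\le\sqrt{\Psi(v)}+(\sum_ew_e)^{1/2}$.
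\end{enumerate}
\end{lem}
\begin{proof}
For $u_e>0$, we have $\partial\Psi/\partial u_e=2\theta_e/g'(s_e)$. By
(\ref{eq:kkt}), this equals $\pi_e$ on the edges of the maximizer and $0$
elsewhere. It lies in $[0,1]$ and $\Psi$ is continuous, which gives (i).

Lemma~\ref{lem:sandwich} and (\ref{eq:kkt}) give
$\sum_{e:u_e>0}u_e\,\partial\Psi/\partial u_e\le\Psi(u)$ at every $u$. So
$\Psi(tu)/t$ is nonincreasing in $t$, which gives (ii).

For (iii), let $0<t<1$. By Cauchy--Schwarz, $u_e\le v_e/t+w_e/(1-t)$. Applying
(ii) and then (i),
\[
\Psi(u)\le\frac{\Psi(tu)}t\le\frac{\Psi(v)}t+\frac{\sum_ew_e}{1-t}.
\]
Take the infimum over $t$.
\end{proof}

\paragraph{The gain from one step.}
Let $\Theta=W^{-1}$ be the fit on $E$. We claim that
\begin{equation}\label{eq:step}
f(E\cup\{e\})-f(E)\;\ge\;w_e:=2\log\cosh z_e.
\end{equation}
Only the case $s_e>W_e$ needs proof. Let $S^e$ and $W^e$ be the $2\times2$
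correlation matrices with off-diagonal entries $s_e$ and $W_e$. Add
$(S^e)^{-1}-(W^e)^{-1}$ to the submatrix of $\Theta$ on $e$. The Schur
complement onto $e$ becomes $(S^e)^{-1}$ and $\Theta_e$ decreases, so the new
matrix is positive definite and attractive. Put
$y=\sqrt{(1-s_e^2)/(1-W_e^2)}$. The gain increases by
\[
\tr\big(S^e(W^e)^{-1}\big)-2-\log\det\big(S^e(W^e)^{-1}\big)
=2y\cosh z_e-2-2\log y.
\]
This is at least $2\log\cosh z_e$, by $x-1\ge\log x$ at $x=y\cosh z_e$.

\paragraph{Comparison with any edge set.}
We have $g(\tanh z)=2\log\cosh z$, and
$z^{-2}\log\cosh z=\int_0^1z^{-1}\tanh(zx)\,dx$ is decreasing for $z>0$. So
$\sqrt{g(\tanh z)}$ is increasing and subadditive on $[0,\infty)$. This gives
\[
\sqrt{g(s_e)}\le\sqrt{g(W_e)}+\sqrt{w_e}.
\]
Apply Lemma~\ref{lem:psi}(iii) to $g(s)1_{E^*}$, $g(W)$ and $w1_{E^*}$. Since
$\Psi(g(W))=-\log\det W=f(E)$, we get
\begin{equation}\label{eq:key}
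\sqrt{f(E^*)}\le\sqrt{f(E)}+\Big(\sum_{e\in E^*}w_e\Big)^{1/2}.
\end{equation}
Together with (\ref{eq:step}), this proves (\ref{eq:sqrt}).

\paragraph{Part (a).}
Let $f^*=\max_{|E^*|\le k}f(E^*)$, which we may assume is positive, and put
$a_m=f(E_m)/f^*$. The algorithm picks the largest $w_e$. So (\ref{eq:step}) and
(\ref{eq:key}) give
\begin{equation}\label{eq:rec}
a_{m+1}-a_m\ge(1-\sqrt{a_m})_+^2/k.
\end{equation}
For $0\le a<1$, define the increasing convex function
\[
\Gamma(a)=\int_0^a\frac{dx}{(1-\sqrt x)^2}
=\frac{2\sqrt a}{1-\sqrt a}+2\log(1-\sqrt a).
\]
As long as $a_{m+1}<1$, convexity and (\ref{eq:rec}) give
$\Gamma(a_{m+1})-\Gamma(a_m)\ge1/k$. Hence either $a_m\ge1$ or
$\Gamma(a_m)\ge m/k$. Since $\Gamma(0.33)<0.992$, we get $a_k>0.33$. Since
$1-\sqrt x\ge(1-x)/2$, we have $\Gamma(a)\le4a/(1-a)$, and so
$a_m\ge m/(m+4k)$. For $s_e=S_e$ we have $f^*=\OPT_k(\cA)$, which proves (a).

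For Remark~\ref{rem:time}, note that the right side of (\ref{eq:rec}) exceeds
$0.18/k$ while $a_m\le0.331$, and that $f(E_1)\le f^*$. The stated errors thus
cost less than $0.2\%$ of the guaranteed progress in each step. Since
$\Gamma(0.3302)<0.998$, we still get $a_k\ge0.3302$, which leaves room for the
error in the last fit.

\paragraph{Part (b).}
Now $s_e=|S_e|$, and the bounds relative to $f^*$ still hold. A walk-summable
matrix can be written as $\Theta=D^{1/2}(\Id-R)D^{1/2}$, with
$D=\mathrm{diag}(d_i)$ its diagonal. The matrix $M=(|R_{ij}|)$ has spectral
radius less than $1$, and hence so does $R$. Conversely, any choice of signs
for such an $M$ gives a positive definite matrix. Since $\tr R^j\le\tr M^j$,
the series $\log\det(\Id-R)=-\sum_j\tr R^j/j$ shows that
$\det\Theta\ge\det\Theta^c$. Therefore $\Theta_m\in\cW$ and
$L(\Theta_m)\ge f(E_m)$.

Write $|S|=(|S_{ij}|)$. We always have $\tr(|S|\Theta^c)\le\tr(S\Theta)$. For
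balanced $\Theta$ we also have $\det\Theta=\det\Theta^c$, so
$\OPT_k(\cB)\le f^*$. For general $\Theta\in\cW$, the next lemma shows that the
attractive matrix $(2\Id+\Theta^c)/3$ has gain at least $L(\Theta)/3$ on the
input $|S|$. It has the same edges as $\Theta$. Hence $\OPT_k(\cW)\le3f^*$,
which proves (b).

\begin{lem}\label{lem:third}
If $\Theta\in\cW$, then
$\log\det\big((2\Id+\Theta^c)/3\big)\ge\frac13\log\det\Theta$.
\end{lem}
\begin{proof}
Let $\beta=1-\log2$. We use two scalar inequalities:
\[
\log(1-x)\le-x-\beta x^2\quad(|x|<1),\qquad
(1+v)\log(1+v)\le v+2\beta v^2\quad(v\ge-\tfrac12).
\]
The first holds because $(-x-\log(1-x))/x^2=\int_0^1t/(1-tx)\,dt$ is increasing
and equals $\beta$ at $x=-1$. The second holds because
$((1+v)\log(1+v)-v)/v^2=\int_0^1(1-t)/(1+tv)\,dt$ is decreasing and equals
$2\beta$ at $v=-1/2$. Since $\tr R=0$ and $\tr R^2=\tr M^2$, the first gives
\begin{equation}\label{eq:upper}
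\log\det\Theta\le\sum_i\big(\log d_i-\beta(M^2)_{ii}\big).
\end{equation}

Let $Y$ be diagonal with entries $y_i=d_i/(2+d_i)$. Expand $\tr(YM)^j$ as a sum
over closed walks. Apply the arithmetic--geometric mean inequality to the
product of the $y_i$ along each walk. By cyclic symmetry,
$\tr(YM)^j\le\sum_iy_i^j(M^j)_{ii}$. Let $\mu_i$ be the spectral measure of $M$
at coordinate $i$. It is a probability measure on $(-1,1)$ with moments
$(M^j)_{ii}$, so its mean is zero. Summing the logarithmic series gives
\[
\log\det\frac{2\Id+\Theta^c}3
=\sum_i\log\frac{2+d_i}3+\log\det(\Id-YM)
\ge\sum_i\int\log\frac{2+d_i(1-x)}3\,d\mu_i(x).
\]
The argument of the last logarithm is the average of $d_i$ and $(1+x/2)^{-1}$
with weights $(1-x)/3$ and $(2+x)/3$. By concavity, and the second scalar
inequality at $v=x/2$, the integrand is at least
\[
\frac{1-x}3\log d_i-\frac23\Big(1+\frac x2\Big)\log\Big(1+\frac x2\Big)
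\ge\frac{(1-x)\log d_i-x-\beta x^2}3.
\]
Integrate, sum over $i$, and compare with (\ref{eq:upper}).
\end{proof}

\paragraph{Part (c).}
Let $H=\sum_e\theta_ex_ix_j$ and $\psi(t)=\log\mathbb E_0e^{tH}$, where
$\mathbb E_0$ is the uniform average. Define $F$ by (\ref{eq:F}) with
$\Phi(\theta)=2\psi(1)$. We use the Griffiths inequalities \citep{KS68}: for
$\theta\ge0$, the products $x_ix_j$ have nonnegative means and nonnegative
covariances. In particular their means are nondecreasing in $\theta$.

The function $\Phi$ is strictly convex, and
$\Phi(\theta)\ge2\sum_e\log\cosh\theta_e$ by Appendix~\ref{pf:ising} with zero
means. As before, $F$ is nondecreasing and continuously differentiable, with
$\partial F/\partial s_e=2\theta_e$, and $W_e=s_e>0$ wherever $\theta_e>0$. So
again we may take $s\ge0$, and $f(E)=F(s1_E)=F(W)$ for the fit $W$ on $E$. At
the maximizer in (\ref{eq:F}),
\[
F(s)=2\{\psi'(1)-\psi(1)\}=2\int_0^1t\,\mathrm{Var}_{t\theta}(H)\,dt
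\ge\sum_e\theta_e^2(1-s_e^2).
\]
Here we dropped the covariances between distinct pairs and used
$0\le W_e(t\theta)\le W_e(\theta)$. In the coordinates $\arcsin s_e$, this says
$\|\nabla F\|_2^2\le4F$. So $\sqrt F$ is 1-Lipschitz in those coordinates.
Comparing $s1_{E^*}$ with its entrywise minimum with $W$ gives (\ref{eq:key})
with $w_e=z_e^2$.

If $s_e>W_e$, raise $\theta_e$ alone until the two agree. The gain increases by
twice the Kullback--Leibler divergence between the $\pm1$-valued laws with
means $s_e$ and $W_e$. Their Bhattacharyya coefficient is $\cos(z_e/2)$. By
Jensen's inequality, the increase is at least $-4\log\cos(z_e/2)\ge z_e^2/2$.
Thus (\ref{eq:rec}) holds with $2k$ in place of $k$. Since
$\Gamma(0.21)<1/2$, part (c) follows. \qed

\subsection{Proof of Theorem \ref{thm:hard}}\label{pf:hard}
In parts (a) and (b), $H$ is a graph with $N$ vertices, $M$ edges, adjacency
matrix $A$ and independence number $\alpha$. Let $e(X)$ count the edges of $H$
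inside a vertex set $X$. Then $|X|-e(X)\le\alpha$. All constants implied by
$O(\cdot)$ are absolute.

\paragraph{Part (a).}
There is a $\gamma>0$ such that, given $H$ of maximum degree three and an
integer $a\le N$, it is NP-hard to distinguish $\alpha\ge a$ from
$\alpha\le a-\gamma N$ \citep{BK99}. Subdividing every edge twice adds $M$ to
$\alpha$ and at most quadruples $N$. So we may assume that $H$ has no
triangles.

Add a vertex $u$, and let $0<\rho\le1/6$. Put $S_e=\rho$ on the edges of $H$
and on all pairs $ui$, and put $S_e=\rho^2$ elsewhere. Eliminating $u$ leaves
the Schur complement $(1-\rho^2)\Id+(\rho-\rho^2)A\succ0$, so $S\succ0$. Let
$k=M+a$. Since $S$ is entrywise positive,
$\OPT_k(\cA)=\OPT_k(\cB)=\max_{|E|\le k}f(E)$.

Suppose $X$ is an independent set of size $a$. Take
\[
\Omega=\Id-\rho A,\qquad b=\rho1_X,\qquad
\Theta=\begin{pmatrix}1+b^\top\Omega^{-1}b&-b^\top\\-b&\Omega\end{pmatrix}.
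\]
This matrix is attractive and has $k$ edges. We have $\|A\|\le3$ and
$\tr A=\tr A^3=1_X^\top A1_X=0$. Therefore
\[
L(\Theta)=\log\det\Omega-b^\top\Omega^{-1}b+2\rho^2k=\rho^2k+O(\rho^4N).
\]

Suppose instead that $\alpha\le a-\gamma N$, and let $|E|\le k$. Let $E'$
consist of the pairs in $E$ with $S_e=\rho$. Every triangle of $E'$ contains
$u$. Choose a maximal family of such triangles that pairwise share only $u$,
and let $\nu$ be its size. Removing their $2\nu$ edges at $u$ leaves no
triangle. If $X$ is the set of remaining neighbors of $u$, at most
$M+|X|-e(X)\le M+\alpha$ edges remain. Hence
\[
k-|E'|+2\nu\ge\gamma N.
\]
One triangle has gain at most
$-\log(1-3\rho^2+2\rho^3)=3\rho^2-2\rho^3+O(\rho^4)$. The gains of the $\nu$
triangles add, by Lemma~\ref{lem:phi}(i). Each other pair in $E$ adds at most
$g(S_e)$, by Lemma~\ref{lem:psi}(i). Using $|E'|\le k$, we get
\[
f(E)\le\rho^2|E'|-2\rho^3\nu+O(\rho^4N)\le\rho^2k-\gamma\rho^3N+O(\rho^4N).
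\]
Fix a rational $\rho$ that is small compared with $\gamma$. Since $k\le5N/2$,
the two cases differ by a constant factor.

\paragraph{Part (b).}
Let $\rho=1/(Cp^4)$ for a large constant integer $C$, and suppose that all
$|S_e|\le2\rho$. Let $T$ agree with $S$ on a set of pairs $E$ and vanish
elsewhere, including on the diagonal. If $\Theta$ has its edges in $E$, then
$\tr(S\Theta)=\tr((\Id+T)\Theta)$. So the largest gain on $E$ is at most
$-\log\det(\Id+T)$. It is at least $L(\Id-T)=\log\det(\Id-T)+\tr T^2$. Both
bounds equal $\frac12\tr T^2-\frac13\tr T^3+O(\rho^4p^4)$, that is,
\begin{equation}\label{eq:expand}
\sum_{e\in E}S_e^2-2\sum_{\text{triangles }ijl\text{ of }E}S_{ij}S_{jl}S_{il}
+O(\rho^4p^4).
\end{equation}
Since $S\succ0$, maximizers over $\cU$ exist. They have $L\ge0$, so the
eigenvalues $x$ of $S\Theta$ satisfy
$\sum(x-1-\log x)\le-\log\det S=O(\rho^2p^2)$. Thus
$\|\Theta-\Id\|=O(\rho p)$, and $\Theta$ is strictly diagonally dominant. The
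classes $\cW$ and $\cU$ therefore have the same maximizers.

Given any $H$ and $1\le a\le N$, add two vertices $u$ and $v$. Put
$S_e=2\rho$ on the edges of $H$ and $S_e=0$ on its non-edges. For each vertex
$i$ of $H$, put
\[
S_{vi}=-2\rho,\qquad S_{ui}=\rho,
\]
and let $S_{uv}=\rho-(3a-2)\rho^2/2$ and $\lambda=\rho^2+\rho^3$. By
(\ref{eq:expand}), an optimal graph contains every pair with $|S_e|=2\rho$ and
no pair with $S_e=0$. Otherwise, changing that one pair would gain at least
$\rho^2-O(\rho^3p+\rho^4p^4)>0$.

It remains to choose the set $X$ of neighbors of $u$ in $H$, and the indicator
$y$ of the edge $uv$. Up to a constant, the objective is
\[
\rho^3\big[-|X|-4e(X)+y(4|X|-3a+1)\big]+O(\rho^4p^4).
\]
The bracket is $0$ if $u$ is isolated. It is at most $-1$ if $y=0$ and
$X\ne\emptyset$. For $y=1$, its maximum is $3(\alpha-a)+1$. The error is less
than $\rho^3/3$ for large $C$. So $u$ has a neighbor in every solution if
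$\alpha\ge a$, and in no solution otherwise.

\paragraph{Part (c).}
Given a rational matrix $X$ and an integer $a$, it is NP-hard to decide whether
some set of at most $a$ columns is linearly dependent \citep{TP14}. We may
assume that no two columns are dependent. Normalize the columns, and let
$S=X^\top X$ and $k=\binom a2$. If $Xz=0$ for some $z\neq0$ with at most $a$
nonzero entries, then $\Id+tzz^\top$ has at most $k$ edges. Its gain
$\log(1+t\|z\|^2)$ is unbounded.

Conversely, suppose the gain is unbounded on some $E$ with $|E|\le k$. Then
there is a nonzero $\Theta\succeq0$ with edges in $E$ and $\tr(S\Theta)=0$.
Otherwise compactness would give $\tr(S\Theta)\ge\eta\tr\Theta$ on this cone
for some $\eta>0$, and the gain would be bounded. It follows that $X\Theta=0$.
If every dependent set had more than $a$ columns, each nonzero column of
$\Theta$ would have more than $a$ nonzero entries. By symmetry, at least $a+1$
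vertices would have degree at least $a$. This gives $|E|\ge\binom{a+1}2>k$, a
contradiction. \qed

\end{document}
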